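# Local Entropy and Almost Equilateral Sets in $L_p$

Claude

*Autonomous unpublished manuscript*

Key words: *local entropy*, *learning theory*, *almost equilateral set*, *ultrametric*, *nonlinear Dvoretzky theorem*.

## 1. NOTATION

We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $\#A$ for the cardinality of $A$. All spaces $L_p$ are real. The letters $a$ and $K$, with or without indices, denote positive constants that depend at most on $p$. The relation $F\asymp G$ means that each side is bounded by a constant multiple of the other.

## 2. SETTING OF THE PROBLEM

For a subset $A$ of a space with metric $\tau$ and for $c>1$, the *local packing number* [1, 2] is
$$\overline P_\varepsilon(c,A)=\sup\{n:\ \exists\,x_1,\dots,x_n\in A,\ \ \varepsilon\le\tau(x_i,x_j)\le c\varepsilon\ \ (i\ne j)\}.$$
Its logarithm is the *local entropy*. Malykhin [1] bounded the error of regression estimators in terms of this quantity with $c=20$. He also noted that, for a certain class of analytic functions, the local entropy has the same order for every $c>1$.

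We ask whether the value of $c$ ever matters. For $c$ close to 1, the number $\overline P_\varepsilon(c,A)$ counts only the vertices of almost regular simplices in $A$. Do these simplices determine the local entropy of an arbitrary class, and hence control the accuracy of learning it?

We show that they do in $L_p$, $1\le p<\infty$. Passing to $c\in(1,2]$ costs a factor of order $(c-1)^{-2}$, and this order is exact, both for the entropy and for the learning problem. The upper bounds follow from an almost isometric nonlinear Dvoretzky theorem for subsets of $L_p$.

## 3. SOME DEFINITIONS

The learning model is that of [1]. Fix a probability measure $\mu$ on $X=\mathbb R^d$ and a class $\Theta$ of Borel functions $X\to[-M,M]$ that is compact in $L_2(\mu)$. The class $\mathscr M(\Theta,\mu)$ consists of the probability measures $\rho$ on $X\times[-M,M]$ with marginal $\mu$ whose regression function $f_\rho$ lies in $\Theta$. An estimator assigns a function $f_{\boldsymbol z}$ to a sample $\boldsymbol z$ with distribution $\rho^m$. Distances in this model are taken in $L_2(\mu)$.

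A finite metric space $S$ is called a *$(c,k)$-tree* if it is the set of leaves of a rooted tree whose internal vertices carry labels $\Delta_u>0$ such that
$$\Delta_v\le\Delta_u/k\quad(v\text{ an internal child of }u),\qquad \Delta_{x\wedge y}/c\le\tau(x,y)\le\Delta_{x\wedge y}\quad(x\ne y).$$
Here $x\wedge y$ is the last common ancestor of $x$ and $y$. In the terminology of [4], $S$ is $c$-equivalent to a $k$-HST. In particular, the $(c,1)$-trees are the spaces $c$-equivalent to ultrametrics.

We write $|u|$ for the depth of $u$ and $S_u$ for the set of leaves below $u$. Vertices with one child are allowed, and may be suppressed when convenient. A subset of a $(c,k)$-tree is again a $(c,k)$-tree.

## 4. PRELIMINARY FACTS

**Theorem A** [1]. *Let $\overline P_\eta(20,\Theta)\le\varphi(\eta)$ for all $\eta>0$, with $\varphi$ nonincreasing. Then some estimator satisfies*
$$\rho^m\{\|f_{\boldsymbol z}-f_\rho\|>\eta\}\le c_1\varphi(\eta/16)\exp(-c_2m\eta^2)$$
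*for all $\rho\in\mathscr M(\Theta,\mu)$ and $\eta>0$, where $c_1\ge1$ and $c_2>0$ depend only on $M$.*

**Theorem B** [2, Theorem 3.1]. *Let $M=1$, and let $\Theta$ consist of $N$ functions with $\|f\|_{C(X)}\le1/4$ and mutual distances in $[2\eta,4\eta]$. Then for every estimator there is $\rho\in\mathscr M(\Theta,\mu)$ with*
$$\rho^m\{\|f_{\boldsymbol z}-f_\rho\|\ge\eta\}\ge\min\bigl(1/2,\ (N-1)^{1/2}e^{-32m\eta^2-3/e}\bigr).$$

Values $c>2$ are easy to compare in any metric space. A subset of $A$ of diameter $\Delta$ is covered by at most $\overline P_{\Delta/c}(c,A)$ sets of diameter at most $2\Delta/c$, and one can iterate. This gives nothing for $c\le2$. The same threshold occurs in the nonlinear Dvoretzky theorems of Bourgain, Figiel, and Milman [3] and of Bartal, Linial, Mendel, and Naor [4].

**Theorem C** (see [5, Theorems 3 and 6]). *There is an absolute constant $a_0$ such that every $N$-point metric space contains*

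(i) *a $(3,k)$-tree with at least $N^{a_0/\log(2k)}$ points, for each $k\ge1$;*

(ii) *a $(1+\delta,2)$-tree with at least $a_0\delta\log N/\log(2/\delta)$ points, for each $0<\delta<1$.*

For general metric spaces and distortion less than 2, the order $\log N$ cannot be improved [4].

For $L_p$, the nearest results known to us concern stability. The norm of $L_p$ is stable [6], stable graphs have homogeneous sets of polynomial size [7], and stable real functions satisfy polynomial regularity lemmas [8]. These results suggest a power bound on a single scale, but they do not identify the exponent.

To prove sharpness we need the following fact. Its first inequality combines the Lutwak–Yang–Zhang bound, in the form of [9, Remark 3.3], with the Blaschke–Santaló inequality. The second is [9, (2.3)].

**Theorem D.** *Let $f$ be an even log-concave probability density on $\mathbb R^n$, let $1\le r\le n$, and put $[x]_r=(\int|\langle x,y\rangle|^rf(y)\,dy)^{1/r}$. Then, with an absolute constant $K_0\ge1$,*
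$$\bigl(\operatorname{vol}\{x:[x]_r\le1\}\bigr)^{1/n}\le K_0\|f\|_\infty^{1/n}/\sqrt{rn},\qquad [x]_{2r}\le K_0[x]_r .$$

## 5. MAIN RESULTS

**Theorem 1.** *Let $1\le p<\infty$ and $0<\delta\le1$. Every $N$-point subset of $L_p$ contains a $(1+\delta,2)$-tree with at least $N^{a\delta^2}$ points, where $a=a(p)>0$.*

Since finite ultrametrics embed isometrically in Hilbert space, this subset has Euclidean distortion at most $1+\delta$. Theorem 1 is proved in Sec. 6. It yields the answer to our question.

**Theorem 2.** *Let $1\le p<\infty$, $A\subset L_p$, and $1<c\le2\le C$. Then, for every $\varepsilon>0$,*
$$\log\overline P_\varepsilon(C,A)\le K(p)\,\frac{\log C}{(c-1)^2}\ \sup_{\varepsilon\le t\le C\varepsilon}\log\overline P_t(c,A).\tag{1}$$

**Proof.** Take $N\ge2$ points of $A$ with distances in $[\varepsilon,C\varepsilon]$. They contain a $(c,2)$-tree $G$ with $\#G\ge N^{a(c-1)^2}$. Once vertices with one child are suppressed, all labels lie in $[\varepsilon,2C\varepsilon]$, so the depth is at most $\log C+2\le3\log C$. Hence some vertex has at least $(\#G)^{1/(3\log C)}$ children. Choose one leaf below each child. The distances between these leaves lie in $[t,ct]$ for some $t\in[\varepsilon,C\varepsilon]$. $\square$

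**Theorem 3.** *Let $1<c\le2$, and let $\overline P_\eta(c,\Theta)\le\varphi(\eta)$ for all $\eta>0$, with $\varphi$ nonincreasing. Then some estimator satisfies*
$$\rho^m\{\|f_{\boldsymbol z}-f_\rho\|>\eta\}\le c_1\varphi(\eta/16)\exp\bigl(-c_3(c-1)^2m\eta^2\bigr)\tag{2}$$
*for all $\rho\in\mathscr M(\Theta,\mu)$ and $\eta>0$, where $c_1,c_3>0$ depend only on $M$.*

**Proof.** By (1), $\overline P_\eta(20,\Theta)\le\varphi(\eta)^R$ with $R=K(c-1)^{-2}\ge1$. By Theorem A, the probability $P$ in (2) is at most $c_1\varphi(\eta/16)^R\exp(-c_2m\eta^2)$. Now use $P\le P^{1/R}$. $\square$

The exponent 2 is exact in all three theorems. Parts (a) and (b) below apply to every $L_p[0,1]$, because this space contains $\ell_2$ isometrically.

**Theorem 4.** *There is an absolute constant $K$ such that the following hold for $0<\delta\le1$ and $c=1+\delta$.*

(a) *There are arbitrarily large finite sets $S\subset\ell_2$, with distances in $[1,2]$, in which every $(c,1)$-tree has at most $(\#S)^{K\delta^2}$ points.*

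(b) *For each $C\ge2$ there are arbitrarily large finite sets $A\subset\ell_2$, with distances in $[1,C]$, such that*
$$\log\overline P_1(C,A)\ge\frac{\log C}{K\delta^2}\ \sup_{t>0}\log\overline P_t(c,A).$$

(c) *Let $M=1$ and let $\mu$ be Lebesgue measure on $[0,1]$. If Theorem 3 holds for all $\Theta,\varphi,m$ with some constant $c_1$ and with a number $\sigma$ in place of $c_3(c-1)^2$, then $\sigma\le K\delta^2$.*

This theorem is proved in Sec. 7.

## 6. PROOF OF THEOREM 1

For $p<2$, the metric $\|x-y\|_p^{p/2}$ embeds isometrically in Hilbert space [10]. Since $(1+\delta/3)^{2/p}\le1+\delta$, this case follows from the case $p=2$. From now on,
$$p\ge2,\qquad q=\frac p{p-1},\qquad \beta=\frac1{3p},\qquad k=16^{1/\beta},\qquad 0<\delta\le\frac12.$$
It suffices to construct a $(1+2\delta,2)$-tree of the required size.

We first split $\|x-y\|^p$ into two pairings. In each of them only the $\ell_q$-valued factor will have to concentrate in all directions. This is why the exponent is 2 rather than $p$.

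**Lemma 1.** *There is $\kappa=\kappa(p)\in(0,1]$ with the following property. For each finite subset $A$ of the unit ball of $L_p$ there are a finite set $I$ and maps $\Phi,\Psi$ from $A$ to the unit balls of $\ell_q^I,\ell_p^I$, respectively, such that*
$$\|\Phi(x)-\Phi(y)\|\le\|x-y\|^\beta,\qquad\|\Psi(x)-\Psi(y)\|\le\|x-y\|^\beta,$$
$$\kappa\|x-y\|^p=\langle\Phi(x),\Psi(y)\rangle+\langle\Phi(y),\Psi(x)\rangle .$$

**Proof.** By rescaling, it is enough to obtain the identity with $\kappa=1$ and the bounds up to constants depending on $p$. We may also use spaces $L_q,L_p$ over an arbitrary measure. Indeed, only finitely many integrals are involved, and by Carathéodory's theorem a finitely supported measure reproduces them.

For $p=2$, take $\Phi(x)=(x,1)$ and $\Psi(y)=(-y,\|y\|^2)$. For $p>2$, consider the symmetric function
$$R(s,t)=|s-t|^p-|s|^p-|t|^p+p\operatorname{sgn}(st)\bigl(|s||t|^{p-1}+|t||s|^{p-1}\bigr).$$
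Both $R(s,1)$ and $s\,\partial_sR(s,1)$ are $O(s^2+|s|^{p-1})$ at zero and $O(|s|^p)$ at infinity. Therefore the functions
$$G_\pm(u)=\frac{R(\pm e^u,1)}{e^u(1+e^{pu})}$$
and their first derivatives decay exponentially as $u\to\pm\infty$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $\int(1+|\xi|)^{1/3}|\widehat G_\pm(\xi)|\,d\xi<\infty$.

Splitting $R$ in the ratio $|t|^p:|s|^p$, we obtain
$$|s-t|^p=|s|^p+|t|^p+\Gamma(s,t)+\Gamma(t,s),$$
$$\Gamma(s,t)=|s||t|^{p-1}\bigl(G_{\operatorname{sgn}(st)}(\ln|s|-\ln|t|)-p\operatorname{sgn}(st)\bigr),$$
with $\Gamma=0$ when $st=0$. Fourier inversion for $(G_+\pm G_-)/2$ and the addition formula for the cosine give
$$\Gamma(s,t)=\int f_\omega(s)g_\omega(t)\,d\sigma(\omega),\qquad\int(1+|\xi_\omega|)^{1/3}d\sigma(\omega)<\infty .$$
Here $\sigma$ is a positive measure, and each of $f_\omega,g_\omega$ has the form
$$h(s)=|s|^\nu(\operatorname{sgn}s)^j\cos(\xi_\omega\ln|s|+\vartheta),\qquad j\in\{0,1\},$$
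with $\nu=1$ for $f_\omega$ and $\nu=p-1$ for $g_\omega$. Put
$$\Phi(x)=\bigl(g_\omega(x(\cdot)),\,1\bigr),\qquad\Psi(y)=\bigl(f_\omega(y(\cdot)),\,\|y\|^p\bigr),$$
where the first components are functions on the product measure space. These maps are bounded and satisfy the identity.

Finally, with $Z=|s|+|t|$,
$$|h(s)-h(t)|\le\min\bigl(2Z^\nu,\,(p+|\xi_\omega|)Z^{\nu-1}|s-t|\bigr)\le2(p+|\xi_\omega|)^\beta Z^{\nu-\beta}|s-t|^\beta .$$
Take the norm in $L_{p/\nu}$ and apply Hölder's inequality. Since $\beta p/\nu\le1/3$, the continuity estimates follow. $\square$

The next lemma is the main step. Its variational choice of a concentrated measure is close in spirit to Austin's work [11]. The nested exponential sums are borrowed from the hierarchical models of Derrida and Ruelle [12].

**Lemma 2.** *Every $N$-point $(3,k)$-tree $S\subset L_p$ of depth at most $n$ contains a $(1+\delta,2)$-tree with at least $e^{-3n}N^{a_1\delta^2}$ points.*

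**Proof.** Put $s=\kappa3^{-p}\delta/12$ and $\alpha=s^2/(1120p)$.

*Step 1: a regular tree.* By inserting vertices, place all leaves at depth $n$. For $j=n-1,\dots,0$ in turn, classify the remaining leaves by the number of children of their ancestor of depth $j$. Since $\sum_{d\ge1}1/(2d^2)<1$, some value $d_j$ accounts for a fraction at least $1/(2d_j^2)$ of these leaves. Keep only that class.

In the resulting tree, still denoted by $S$, every vertex of depth $j$ has $d_j$ children, and $N\le2^n\prod d_j^3$. We may assume that some $d_j>1$, since otherwise one point suffices. Set
$$h_j=\ln d_j,\qquad H_j=\max_{0\le l<n}2^{-|j-l|}h_l\quad(0\le j\le n).$$
Then $H_l\le2^{|j-l|}H_j$. Any $l$ attaining the maximum satisfies $H_l=h_l$, so $\sum_jh_j\le3\sum_{l:\,H_l=h_l}h_l$.

Call the level $j$ *active* if $H_j=h_j\ge2/\alpha$. Put $b_j=\lceil e^{\alpha H_j}\rceil$ on active levels and $b_j=1$ on the others. Then $2b_j\le e^{2\alpha H_j}$ on active levels, and
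$$\sum_j\ln b_j\ge\frac\alpha3\sum_jh_j-2n\ge\frac\alpha9\ln N-3n.\tag{3}$$
We shall keep $b_j$ children at each retained vertex of depth $j$.

*Step 2: an extremal problem.* Fix a point $x_u\in S_u$ for each vertex $u$. For internal $u$, apply Lemma 1 to $(S_u-x_u)/\Delta_u$, and regard the resulting maps $\Phi_u,\Psi_u$ as defined on $S_u$. If $v$ lies $r$ levels below $u$, then
$$\operatorname{diam}\Phi_u(S_v)\le16^{-r},\qquad\operatorname{diam}\Psi_u(S_v)\le16^{-r}.\tag{4}$$

Let $Jz$ be the gradient of $\frac12\|z\|_p^2$. At $z\ne0$, the second derivative of this function in the direction $\zeta$ lies in $[0,(p-1)\|\zeta\|_p^2]$. Hence $\|Jz\|_q=\|z\|_p$ and
$$\|J(z+\zeta)-Jz\|_q\le p\|\zeta\|_p,\qquad\tfrac12\|z+\zeta\|_p^2\le\tfrac12\|z\|_p^2+\langle Jz,\zeta\rangle+\tfrac p2\|\zeta\|_p^2.\tag{5}$$

Attach to each internal vertex $u$ a number $t_u$ and a vector $z_u$ in the target space of $\Psi_u$. For $x\in S_u$ put
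$$E_u(x)=\langle Jz_u,\Psi_u(x)\rangle-t_u,\qquad W_u(x)=\langle\Phi_u(x),z_u\rangle-\frac{\|z_u\|^2}2-\frac{E_u(x)^2}{8p}.$$
Let $\lambda_j=8^jH_j/14$. Define $V$ first on the leaves and then on the internal vertices:
$$V(x)=\sum_{u\text{ above }x}8^{-|u|}W_u(x),\qquad V(v)=\frac1{\lambda_{|v|}}\ln\sum_{w\text{ child of }v}e^{\lambda_{|v|}V(w)}.$$
The value $V(v)$ is strictly increasing in the values at the leaves below $v$. Adding a constant to all these values adds the same constant to $V(v)$.

Choose the parameters to maximize $V$ at the root. If $\|z_u\|>2$, replacing $(z_u,t_u)$ by $(0,0)$ increases $W_u$ everywhere. If $\|z_u\|\le2$, truncating $t_u$ to $[-2,2]$ does not decrease $W_u$. So a global maximum is attained with $\|z_u\|\le2$ and $|t_u|\le2$, and we fix such a maximum. By strict monotonicity, no change of $(z_v,t_v)$ can increase $V(v)$.

For $|v|=j<n$, define a probability distribution on the children of $v$ by
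$$\pi_v(w)=e^{\lambda_j(V(w)-V(v))}.$$
We have $-5\le W_u\le1/2$. By (4), if $u$ lies $r\ge0$ levels above $v$, then $W_u$ oscillates on $S_v$ by at most $3\cdot16^{-r}$. Thus the oscillation of $V$ on $S_v$ is at most
$$3\sum_{r\ge0}8^{r-j}16^{-r}+6\sum_{l>j}8^{-l}\le7\cdot8^{-j}.$$
The subtrees at the children $w$ of $v$ are isomorphic, so the values $V(w)$ also differ by at most $7\cdot8^{-j}$. On an active level this gives
$$\pi_v(w)\le e^{H_j/2}/d_j=e^{-H_j/2}.\tag{6}$$

*Step 3: concentration.* For $B\subset S$, define $V_B$ by the same recursion after replacing $V(x)$ by $-\infty$ for $x\notin B$. For $|v|=j$ put
$$\operatorname{cap}_v(B)=e^{\lambda_j(V_B(v)-V(v))}.$$
At a leaf this is the indicator of $B$. At an internal vertex,
$$\operatorname{cap}_v(B)=\sum_w\pi_v(w)\operatorname{cap}_w(B)^{\gamma_j},\qquad\gamma_j=\frac{\lambda_j}{\lambda_{j+1}}=\frac{H_j}{8H_{j+1}}<1.\tag{7}$$
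Suppose that some change of $(z_v,t_v)$ increases $W_v$ by at least $\eta$ on $B\subset S_v$. The new value of $V(v)$ is then at least $V_B(v)+8^{-j}\eta$. By maximality, $\operatorname{cap}_v(B)\le e^{-H_j\eta/14}$.

Let $\theta>0$ and $\|\zeta\|_p\le1$. We claim that each of the following subsets of $S_v$,
$$\{E_v\ge\theta\},\qquad\{E_v\le-\theta\},\qquad\{|E_v|\le\theta,\ \langle\Phi_v-Jz_v,\zeta\rangle\ge\theta\},$$
satisfies
$$\operatorname{cap}_v(B)\le e^{-H_j\theta^2/(112p)}=e^{-10\alpha H_j(\theta/s)^2}.\tag{8}$$
For the first two sets, replacing $t_v$ by $t_v\pm\theta$ gains at least $\theta^2/(8p)$. For the third, replace $z_v$ by $z_v+\theta\zeta/p$. By (5), the first two terms of $W_v$ together gain at least $\theta^2/(2p)$, while $E_v$ changes by at most $\theta$. The total gain is at least $\theta^2/(2p)-3\theta^2/(8p)=\theta^2/(8p)$. This proves (8).

*Step 4: a random subtree.* Working up from the leaves, we construct random sets $T_v\subset S_v$ such that, for $j=|v|$ and every $B\subset S$,
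$$\mathsf P\{T_v\cap B\ne\varnothing\}\le e^{3\alpha H_j}\operatorname{cap}_v(B).\tag{9}$$
In the tree of $T_v$, each internal vertex of depth $l\ge j$ will have $b_l$ children. For a leaf, put $T_v=\{v\}$.

For internal $v$, define a random *branch* $U$ by drawing a child $w$ from $\pi_v$ and taking an independent copy of $T_w$. By (7), (9), and the inequality $\min(1,y)\le y^{\gamma_j}$,
$$\mathsf P\{U\cap B\ne\varnothing\}\le\sum_w\pi_v(w)\bigl(e^{3\alpha H_{j+1}}\operatorname{cap}_w(B)\bigr)^{\gamma_j}\le e^{\alpha H_j}\operatorname{cap}_v(B).\tag{10}$$
On an inactive level, put $T_v=U$. On an active level, write $H=H_j$, take $b_j$ independent branches, and consider three conditions:

(i) the chosen children are distinct;

(ii) $|E_v|\le s$ on all branches;

(iii) $|\langle\Phi_v(x)-Jz_v,\Psi_v(y)\rangle|\le2s$ whenever $x,y$ lie in different branches and $|E_v(x)|\le s$.

By (6), condition (i) fails with probability at most $b_j^2e^{-H/2}\le e^{-\alpha H}$. By (8) and (10), condition (ii) fails with probability at most $2b_je^{-9\alpha H}\le e^{-\alpha H}$.

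For (iii), fix an ordered pair of branches $U,U'$ and condition on $U'$. If $v,v_1,v_2,\dots$ is the path from $v$ to $y\in U'$, then
$$\Psi_v(y)=\sum_{r\ge0}\zeta_r,\qquad\zeta_0=\Psi_v(x_{v_1}),\qquad\zeta_r=\Psi_v(x_{v_{r+1}})-\Psi_v(x_{v_r})\quad(r\ge1).$$
By (4), $\|\zeta_r\|\le16^{-r}$. As $y$ runs over $U'$, the vector $\zeta_r$ takes at most $b_{j+1}\cdots b_{j+r}\le\exp(4\cdot2^r\alpha H)$ values.

If (iii) fails for $x\in U$ and $y\in U'$, then $|\langle\Phi_v(x)-Jz_v,\zeta_r\rangle|\ge2^{-r}s$ for some $r$. Apply (8) with $\zeta=\pm16^r\zeta_r$ and $\theta=8^rs$, and then apply (10). Summing over all pairs of branches, we see that (iii) fails with probability at most
$$2b_j^2\sum_{r\ge0}\exp\bigl(\alpha H(4\cdot2^r+1-10\cdot64^r)\bigr)\le4b_j^2e^{-5\alpha H}\le e^{-\alpha H}.$$

Since $\alpha H\ge2$, the three conditions hold together with probability greater than $1/2$. Let $T_v$ be the union of the branches, conditioned on this event. Then (9) follows from (10), because $2b_j\le e^{2\alpha H}$.

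Finally, let $T$ be a realization of the set at the root. If $x,y\in T$ are distinct and $x\wedge y=v$, then (ii) and (iii) give $|\langle\Phi_v(x),\Psi_v(y)\rangle-t_v|\le3s$. The same holds with $x$ and $y$ interchanged. Therefore
$$\bigl|\kappa\|x-y\|^p/\Delta_v^p-2t_v\bigr|\le6s.$$
As $\|x-y\|\ge\Delta_v/3$, the ratio of any two such distances is at most $1+12\cdot3^ps/\kappa=1+\delta$. Relabel each branching vertex of $T$ by the largest of these distances. Since $k/3\ge2$, we obtain a $(1+\delta,2)$-tree. It has $\prod b_j$ points, and (3) completes the proof. $\square$

From now on, $n=\lceil\log(2/\delta)\rceil$.

**Lemma 3.** *For this $n$, the bound in Lemma 2 can be replaced by $N^{a_2\delta^2}$, with $a_2\le1$.*

**Proof.** Let $N\ge2$ and $y=\delta^2\ln N$. If $a_1y\ge6n$, then Lemma 2 gives $e^{a_1y/2}$ points. Let $y_0$ be a large absolute constant. If $y\le y_0$, two points suffice, provided that $a_2y_0\le\ln2$. In the remaining case $y_0<y<6n/a_1$, Theorem C(ii) gives at least
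$$\frac{a_0y_0}{\delta\log(2/\delta)}\ge(2/\delta)^{1/2}\ge e^{a_2y}$$
points, provided that $a_2\le a_1/40$. $\square$

**Completion of the proof.** We remove the restriction on the depth by the method of metric composition [4, Sec. 3]. By Theorem C(i), it suffices to treat a $(3,k)$-tree $S$.

Colour each vertex $u$ by the parity of $\lfloor|u|/n\rfloor$. Let $N_i(u)$ be the largest number of leaves in a subtree at $u$ that branches only at vertices of colour $i$. One of $N_0(u),N_1(u)$ is the sum of the corresponding numbers over the children, and the other is their maximum. By induction, $N_0(u)N_1(u)\ge\#S_u$. Thus, keeping at least $\sqrt{\#S}$ points, we may assume that branching occurs in only one colour.

Put $\gamma=a_2\delta^2/4$. We show by induction from the leaves that $S_u$ contains a $(1+2\delta,2)$-tree $G_u$ with $\#G_u\ge(\#S_u)^\gamma$. Only a branching vertex $u$ needs an argument. Let $in\le|u|<(i+1)n$.

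Let $w$ run over the descendants of $u$ of depth $(i+1)n$ and the leaves below $u$ of smaller depth. The sets $S_w$ partition $S_u$. Representatives $x_w\in S_w$ form a $(3,k)$-tree of depth at most $n$. Since the next $n$ levels do not branch,
$$\operatorname{diam}S_w\le3k^{-n}\|x_w-x_{w'}\|\le\frac\delta{40}\|x_w-x_{w'}\|\qquad(w'\ne w).\tag{11}$$

Arrange the weights $\#S_w/\#S_u$ as $\omega_1\ge\omega_2\ge\cdots$. If $\omega_l\ge l^{-4}$ for some $l\ge2$, apply Lemma 3 to the $l$ heaviest representatives. It selects at least $l^{4\gamma}$ of them, each of weight at least $l^{-4}$. Otherwise,
$$1-\omega_1\le\sqrt{\omega_2}\sum_{l\ge2}l^{-2}\le\sqrt{\omega_2},$$
and we select the two heaviest. In either case the selected representatives form a $(1+\delta,2)$-tree, and their weights satisfy $\sum\omega^\gamma\ge1$.

Suppress vertices with one child in this tree and in each $G_w$. Multiply the labels of the tree of representatives by $1+\delta/20$, and replace each of its leaves $x_w$ by $G_w$. By (11), the labels still decrease by a factor of at least 2 along each edge. For points in different sets $G_w$, the distortion is at most
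$$(1+\delta)\frac{1+\delta/20}{1-\delta/20}\le1+2\delta.$$
Within each $G_w$ nothing has changed. The resulting tree has at least $(\#S_u)^\gamma$ points. Theorem 1 is proved. $\square$

## 7. PROOF OF THEOREM 4

The usual bounds for spherical codes would lose a factor $\log(1/\delta)$ here. We avoid this loss by using a random set and a counting argument of Kleitman–Winston type [13]. All constants in this section are absolute.

**Lemma 4.** *For each $\delta>0$ there are arbitrarily large finite sets $S\subset\ell_2$, with distances in $[1,2]$, having the following property. If $A,B\subset S$ are disjoint and*
$$|\langle x-x',y-y'\rangle|\le\delta\qquad(x,x'\in A,\ \ y,y'\in B),$$
*then $\min(\#A,\#B)\le(\#S)^{K\delta^2}$.*

**Proof.** By enlarging $K$, we may assume that $\delta$ is small. Let $n$ be large, and let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$. Put
$$r=(2e^2K_0\delta)^2n\in[1,n],\qquad\eta=(2K_0)^{-2r},\qquad l=\lceil2n/\eta\rceil .$$

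Let $Q$ be a symmetric convex set with $\gamma_n(Q)\ge e^{-n}$. Call $x$ *exceptional for $Q$* if
$$\gamma_n\{y\in Q:|\langle x,y\rangle|>\delta n\}<\eta\,\gamma_n(Q).$$
Apply Theorem D to $\gamma_n$ conditioned on $Q$, whose density is at most $e^n$. By the Paley–Zygmund inequality, $|\langle x,y\rangle|>[x]_r/2$ with conditional probability at least $\frac14K_0^{-2r}\ge\eta$ when $x\ne0$. Thus every exceptional $x$ satisfies $[x]_r\le2\delta n$. The exceptional set therefore has volume, and hence Gaussian measure, at most
$$\bigl(2eK_0\delta n/\sqrt{rn}\bigr)^n=e^{-n}.$$

Let $g_1,\dots,g_l,g'_1,\dots,g'_l$ be independent with law $\gamma_n$. Put
$$Q_i=\{y:|\langle g_j,y\rangle|\le\delta n\text{ for all }j\le i\},\qquad Q_0=\mathbb R^n.$$
If $g_i$ is not exceptional for $Q_{i-1}$, then $\gamma_n(Q_i)\le(1-\eta)\gamma_n(Q_{i-1})$. So $\gamma_n(Q_l)\ge e^{-n}$ is possible only if at least $l/2$ steps are exceptional, which has probability at most $2^le^{-nl/2}$. Consequently,
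$$\mathsf P\{|\langle g_i,g'_j\rangle|\le\delta n\text{ for all }i,j\}=\mathsf E\,\gamma_n(Q_l)^l\le e^{-nl}+2^le^{-nl/2}\le e^{-nl/3}.\tag{12}$$

Let $S$ consist of $N=\lfloor e^{n/30}\rfloor$ independent standard Gaussian vectors divided by $\sqrt n$. By the Chernoff bound for $\chi^2_n$, a given distance falls outside $[1,2]$ with probability at most $2e^{-0.09n}$. Hence all distances lie in $[1,2]$ with probability tending to 1.

If $A$ and $B$ as in the statement both have at least $2l$ points, choose $l$ disjoint pairs in each. Their differences, multiplied by $\sqrt{n/2}$, realize the event in (12). The probability that such pairs exist is at most $N^{4l}e^{-nl/3}$, which tends to 0. It remains to note that $2l\le N^{K\delta^2}$ for large $n$. $\square$

Take $S$ from Lemma 4 with $20\delta$ in place of $\delta$. Put $N=\#S$, and let $D=N^{400K\delta^2}$ be the resulting bound. We use the identity
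$$2\langle x-x',y-y'\rangle=\|x-y'\|^2+\|x'-y\|^2-\|x-y\|^2-\|x'-y'\|^2.\tag{13}$$

**Proof of (a).** Let $G\subset S$ be a $(c,1)$-tree. Suppress vertices with one child, round the labels up to powers of $c$, and contract edges joining equal labels. We obtain a $(c^2,1)$-tree whose depth is at most some $R=R(\delta)$.

The squared distances between points meeting at a given vertex differ by at most $4(1-c^{-4})\le16\delta$. By (13), the children of that vertex cannot be split into two groups with more than $D$ leaves each. It follows that the children other than the largest have at most $3D$ leaves in total. Descending through the largest children, we get $\#G\le3DR+1$. For large $N$ this proves (a), with a larger $K$.

**Proof of (b).** We may assume that $0\in S$. Let $L$ be the largest integer with $2\cdot9^{L-1}\le C$, so that $L\ge\frac15\log C$. Let $\{e_w\}$ be an orthonormal system indexed by finite words in the alphabet $S$. Put $A=F(S^L)$, where
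$$F(x_1,\dots,x_L)=\sum_{j=1}^L8^{L-j}\,x_j\otimes e_{x_1\dots x_{j-1}}.$$
If $x$ and $y$ first differ in position $j$, then
$$64^{j-L}\|F(x)-F(y)\|^2=\|x_j-y_j\|^2+u_j(x)+u_j(y)\in[1,5],\tag{14}$$
where $u_j(x)=\sum_{i>j}64^{j-i}\|x_i\|^2\le4/63$ and $u_L=0$. Thus the distances in $A$ lie in $[1,2\cdot9^{L-1}]$, and $\overline P_1(C,A)=N^L$.

Consider a subset of $A$ with distances in $[t,ct]$. Since $8/\sqrt5>2$, all its pairs first differ in the same position $j$. The quantities (14) for these pairs differ by at most $5(1-c^{-2})\le10\delta$. The terms $u_j$ cancel in the alternating sum (13), so Lemma 4 applies to any splitting of the $j$th coordinates into two groups. Hence $\overline P_t(c,A)\le2D+1$, and (b) follows for large $N$.

**Proof of (c).** Let $\Theta$ be a similar copy of the set from (a), consisting of trigonometric polynomials with uniform norm at most $1/4$. Its distances lie in $[2\eta,4\eta]$ for some $\eta\le1/4$. A set with distances in $[t,ct]$ is a $(c,1)$-tree, so we may take $\varphi\equiv N^{K\delta^2}$.

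Let $m=\lceil\ln N/(100\eta^2)\rceil$. For large $N$, the lower bound in Theorem B equals $1/2$. The assumed upper bound at accuracy $\eta/2$ then gives
$$1/2\le c_1N^{K\delta^2-\sigma/400}.$$
Letting $N\to\infty$, we obtain $\sigma\le400K\delta^2$. $\square$

## 8. EXAMPLES

First, let $A\subset L_p$ be convex, $1\le p<\infty$. Contraction towards a point of $A$ shows that $\overline P_t(c,A)$ is nonincreasing in $t$. So the supremum in (1) is attained at $t=\varepsilon$, and
$$\log\overline P_\varepsilon(c,A)\asymp\log\overline P_\varepsilon(C,A)\qquad\text{for any }c,C>1,$$
with constants depending only on $p$, $c$, and $C$. Thus the independence of $c$ noted in [1] for analytic functions holds for every convex class in these spaces.

The second example shows that Theorems 1 and 2 do not survive an arbitrarily small change of the norm. Fix $1<\lambda\le2$ and a graph $\mathscr G$ on $\mathbb N$ that contains every finite graph as an induced subgraph. On $\ell_2$, put
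$$\|x\|_*=\max\Bigl(\|x\|_2,\ \frac\lambda{\sqrt2}\sup_{ij\in\mathscr G}|x_i-x_j|\Bigr).$$
Then $\|x\|_2\le\|x\|_*\le\lambda\|x\|_2$. The distance between $e_i/\sqrt2$ and $e_j/\sqrt2$ is $\lambda$ if $ij$ is an edge, and 1 otherwise.

By Erdős's bound for Ramsey numbers, there are $N$-vertex graphs whose cliques and independent sets have size $O(\log N)$. The corresponding sets $A_N$ satisfy
$$\overline P_1(2,A_N)=N,\qquad\sup_t\overline P_t(c,A_N)=O(\log N)\quad(1<c<\lambda).$$
Taking $\lambda=2$ and embedding $A_N$ isometrically in $\ell_\infty$, we see that (1) fails for $p=\infty$ and every $c<2$.

## BIBLIOGRAPHY

1. Yu. V. Malykhin, "Local entropy in learning theory," *Math. Notes*, **80** (2006), no. 6, 888–892.
2. R. DeVore, G. Kerkyacharian, D. Picard, and V. Temlyakov, "Mathematical methods for supervised learning," *IMI Preprints*, **22** (2004), 1–51.
3. J. Bourgain, T. Figiel, and V. Milman, "On Hilbertian subsets of finite metric spaces," *Israel J. Math.*, **55** (1986), 147–152.
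4. Y. Bartal, N. Linial, M. Mendel, and A. Naor, "On metric Ramsey-type phenomena," *Ann. of Math.*, **162** (2005), 643–709.
5. Y. Bartal, N. Linial, M. Mendel, and A. Naor, "On metric Ramsey-type dichotomies," *J. London Math. Soc.*, **71** (2005), 289–303; numbering as in arXiv:math/0406374.
6. J.-L. Krivine and B. Maurey, "Espaces de Banach stables," *Israel J. Math.*, **39** (1981), 273–295.
7. M. Malliaris and S. Shelah, "Regularity lemmas for stable graphs," *Trans. Amer. Math. Soc.*, **366** (2014), 1551–1585.
8. G. Conant and C. Terry, "Quantitative analytic stable regularity," arXiv:2607.21762 (2026).
9. B. Klartag and E. Milman, "Centroid bodies and the logarithmic Laplace transform: a unified approach," *J. Funct. Anal.*, **262** (2012), 10–34; numbering as in arXiv:1103.2985.
10. I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, **44** (1938), 522–536.
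11. T. Austin, "Measure concentration and the weak Pinsker property," *Publ. Math. IHÉS*, **128** (2018), 1–119.
12. D. Ruelle, "A mathematical reformulation of Derrida's REM and GREM," *Comm. Math. Phys.*, **108** (1987), 225–239.
13. D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, **41** (1982), 167–172.
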